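# A Short Convergence Proof for Relaxed Projection Algorithms for Strongly Monotone Variational Inequalities on Finitely Many Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a Lipschitzian and strongly monotone operator on a real Hilbert space. Let $C\ne\emptyset$ be the intersection of finitely many level sets of subdifferentiable convex functions whose subdifferentials are bounded on bounded sets. He and Yang proved that a relaxed and a self-adaptive half-space projection algorithm, with parameters that tend to zero and have infinite sum, converge strongly to the solution of the variational inequality $\mathrm{VI}(C,F)$. We obtain both theorems from one inequality and one weakly convergent subsequence. The proof needs no auxiliary lemma on real sequences, no division into monotone and nonmonotone cases, and no preliminary proof that the whole sequence of iterates is bounded. It covers any finite number of level sets and all positive stepsizes that tend to zero and have infinite sum.

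## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $F:H\to H$ an operator. The variational inequality $\mathrm{VI}(C,F)$, which goes back to Stampacchia [1], asks for a point $x^*\in C$ such that

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We take $F$ to be $L$-Lipschitzian and $\eta$-strongly monotone, with $L,\eta>0$:

$$\|Fx-Fy\|\le L\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad \forall x,y\in H. \tag{2}$$

The following fact is classical.

**Theorem 1.** *If $C$ is nonempty, closed and convex and (2) holds, then $\mathrm{VI}(C,F)$ has exactly one solution.*

Indeed, let $P_C$ be the projection onto $C$ and let $t=\eta/L^2$. By (3) below, the solutions are the fixed points of $P_C(I-tF)$. Expanding a square and using (2) shows that this map is a contraction with constant $(1-\eta^2/L^2)^{1/2}$.

Since $P_C$ can be expensive to evaluate, He and Yang [2] replaced it by successive projections onto half-spaces when $C$ is an intersection of level sets. Their main results [2, Theorems 9 and 10] assert the strong convergence of two such algorithms. Their proof has four parts.

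1. A contraction estimate and an induction show that the iterates are bounded.
2. Two different recursive inequalities are derived for the squared distance to $x^*$.
3. Weak limits are shown to lie in $C$ whenever the projection residuals vanish.
4. A lemma on real sequences [2, Lemma 7] combines these facts. Its proof has two cases, one resting on Xu's lemma [3] and the other on Maingé's construction of the last index of nondecrease [4].

The same four parts appear in later analyses of related sequential methods [5, 6]. There are also general convergence theorems for hybrid steepest descent and viscosity methods with quasi-nonexpansive operators [7–9], but quoting one of them would only move the work into its proof. The outer approximation theorem of Gibali, Reich, and Zalas [10, Theorem 3.1] is itself reduced to a theorem of this kind. It also assumes that vanishing residuals force the distance to $C$ to vanish, which is not assumed in [2]. Recently, Barros et al. [11] treated Halpern's iteration in $\mathbb R^n$ with the help of another scalar lemma, applied to a bounded sequence of iterates.

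In this paper we remove parts 1 and 4 and use a single inequality in part 2. We show that, for each $\varepsilon>0$, every sufficiently late step either brings the squared error to at most $\varepsilon$ or multiplies it by at most $1-\eta\gamma_n$, where $\gamma_n$ is the stepsize. Convergence follows at once. At steps where this alternative fails, the single inequality bounds the iterates, makes the residuals vanish, and makes the error vanish, which is a contradiction.

Several ingredients are borrowed. Examining the steps at which the error fails to decrease is Maingé's idea [4]. Proving descent outside a small neighbourhood of the solution is classical for subgradient methods; see Shor [12, Chapter 2]. The argument for part 3 and the bounds on the self-adaptive stepsize are essentially those of [2]. Our contribution is the choice of the alternative (10) below, which lets one short argument replace the remaining machinery.

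Section 2 records the textbook facts that we use. Section 3 states the two algorithms and proves their convergence.

## 2. Preliminaries

We write $I$ for the identity of $H$, and

(i) $x_n\to x$ for convergence in norm;

(ii) $x_n\rightharpoonup x$ for weak convergence.

Every bounded sequence in $H$ has a weakly convergent subsequence. If $K\subset H$ is nonempty, closed and convex, the nearest point $P_Kx$ of $K$ to $x$ is the unique point of $K$ satisfying

$$\langle x-P_Kx,\,p-P_Kx\rangle\le0,\quad\forall p\in K. \tag{3}$$

For these facts, see [13].

**Lemma 2.** *For such a set $K$, all $x,y\in H$, and all $p\in K$,*

$$\|P_Kx-p\|^2+\|P_Kx-x\|^2\le\|x-p\|^2, \tag{4}$$

$$\|P_Kx-P_Ky\|\le\|x-y\|. \tag{5}$$

*Proof.* For (4), expand $\|(x-P_Kx)+(P_Kx-p)\|^2$ and use (3). Adding (3) for the pairs $(x,P_Ky)$ and $(y,P_Kx)$ gives $\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle$, which implies (5). □

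For a convex function $c:H\to\mathbb R$, the subdifferential $\partial c(y)$ consists of the vectors $\xi\in H$ with

$$c(y)+\langle\xi,x-y\rangle\le c(x),\quad\forall x\in H. \tag{6}$$

We call $c$ subdifferentiable if $\partial c(y)\neq\emptyset$ for every $y\in H$.

## 3. Iterative Algorithms

Our standing assumptions are those of [2]. The operator $F$ satisfies (2), and

$$C=\bigcap_{i=1}^m\{x\in H:c_i(x)\le0\}\ne\emptyset,$$

where each $c_i:H\to\mathbb R$ is convex and subdifferentiable, and each $\partial c_i$ is bounded on bounded sets. By (6), each $c_i$ is a supremum of continuous affine functions, so $C$ is closed and convex. Let $x^*$ be the solution of $\mathrm{VI}(C,F)$.

The replacement of a level set by a subgradient half-space in this problem is due to Fukushima [14]. The following scheme is that of He and Yang, written for $m$ constraints and general stepsizes.

**Algorithm 1.** Take $x_0\in H$. Given $x_n$, put $y_n^0=x_n$. For $i=1,\dots,m$, choose $\xi_n^i\in\partial c_i(y_n^{i-1})$ and set

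$$C_n^i=\{x\in H: c_i(y_n^{i-1})\le\langle\xi_n^i,\,y_n^{i-1}-x\rangle\},\qquad y_n^i=P_{C_n^i}y_n^{i-1}. \tag{7}$$

Then choose $\gamma_n>0$ and set

$$x_{n+1}=P_{C_n^m}\cdots P_{C_n^1}(x_n-\gamma_nFx_n). \tag{8}$$

By (6), the closed convex set $C_n^i$ contains $C$, so all the projections are defined. Algorithm 1 of [2] is the case $m=2$ and $\gamma_n=\lambda_n\mu$, with $\lambda_n\in(0,1)$ and $\mu\in(0,2\eta/L^2)$. The next theorem therefore contains [2, Theorem 9].

**Theorem 3.** *Under the standing assumptions, if $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$, then every sequence $(x_n)$ produced by Algorithm 1 converges strongly to $x^*$.*

*Proof.* Denote the intermediate points in (8) by $z_n^0=x_n-\gamma_nFx_n$ and $z_n^i=P_{C_n^i}z_n^{i-1}$, so that $z_n^m=x_{n+1}$. Put

$$d_n=\|x_n-x^*\|,\qquad r_n=\sum_{i=1}^m\|z_n^i-z_n^{i-1}\|^2,\qquad e_n=2\langle Fx^*,x^*-x_n\rangle+\gamma_n\|Fx_n\|^2.$$

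Summing (4) over the $m$ projections with $p=x^*$, and then using strong monotonicity, we get

$$d_{n+1}^2+r_n\le\|x_n-x^*-\gamma_nFx_n\|^2\le(1-2\eta\gamma_n)d_n^2+\gamma_ne_n. \tag{9}$$

Fix $\varepsilon>0$. We claim that there is $N$ such that

$$d_{n+1}^2\le\max\{\varepsilon,\ (1-\eta\gamma_n)d_n^2\},\quad n\ge N. \tag{10}$$

This suffices. Since $1-t\le \exp(-t)\le1$ for $t\ge0$, induction gives

$$d_n^2\le\max\Big\{\varepsilon,\ d_N^2\exp\Big(-\eta\sum_{k=N}^{n-1}\gamma_k\Big)\Big\},\quad n\ge N,$$

and the right side equals $\varepsilon$ for all large $n$.

Suppose that the inequality in (10) fails for all $n$ in an infinite set $J$. From now on $n\in J$, and all bounds and limits are taken along $J$. Inserting $d_{n+1}^2>(1-\eta\gamma_n)d_n^2$ into (9) gives

$$\eta d_n^2+\frac{r_n}{\gamma_n}\le e_n. \tag{11}$$

With $a=\|Fx^*\|$ we have $\|Fx_n\|\le a+Ld_n$, so (11) implies

$$(\eta-2L^2\gamma_n)\,d_n^2\le 2ad_n+2a^2\gamma_n.$$

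As $\gamma_n\to0$, it follows that $d_n$ is bounded, and hence so are $Fx_n$ and $e_n$. Thus $r_n\le\gamma_ne_n\to0$ by (11). After shrinking $J$, we may also assume that $x_n\rightharpoonup w$ for some $w\in H$.

We check that $w\in C$. Since $\gamma_nFx_n\to0$ and $r_n\to0$, we have $z_n^i-x_n\to0$ for $0\le i\le m$. By (5), $\|y_n^i-z_n^i\|\le\gamma_n\|Fx_n\|$, so $y_n^i-x_n\to0$ as well. In particular, the points $y_n^i$ are bounded and converge weakly to $w$, and the subgradients $\xi_n^i$ are bounded. For $1\le i\le m$, take $g_i\in\partial c_i(w)$. Then (6) and $z_n^i\in C_n^i$ give

$$c_i(w)\le c_i(y_n^{i-1})+\langle g_i,w-y_n^{i-1}\rangle\le\langle\xi_n^i,y_n^{i-1}-z_n^i\rangle+\langle g_i,w-y_n^{i-1}\rangle\longrightarrow0.$$

Hence $w\in C$, and (1) yields $e_n\to2\langle Fx^*,x^*-w\rangle\le0$. Now (11) forces $d_n\to0$, and (9) gives $d_{n+1}^2\le d_n^2+\gamma_ne_n\to0$. This contradicts the fact that $d_{n+1}^2>\varepsilon$ for all $n\in J$, and proves (10). □

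Theorem 3 allows the stepsizes to depend on the iterates. It therefore applies to the self-adaptive algorithm of [2], which is the case $m=2$ of the following scheme.

**Algorithm 2.** Take distinct points $x_0,x_1\in H$ and a sequence $(\lambda_n)$ in $(0,1)$. For $n\ge1$, compute $x_{n+1}$ from (7) and (8) with $\gamma_n=\lambda_n\mu_n$, where

$$\mu_n=\begin{cases}\dfrac{\langle Fx_n-Fx_{n-1},x_n-x_{n-1}\rangle}{\|Fx_n-Fx_{n-1}\|^2},&x_n\ne x_{n-1},\\[2ex] \mu_{n-1},&x_n=x_{n-1}.\end{cases} \tag{12}$$

To see that this makes sense, let $u=x_n-x_{n-1}\ne0$ and $v=Fx_n-Fx_{n-1}$. By (2), $\eta\|u\|\le\|v\|\le L\|u\|$. Hence $v\ne0$ and

$$\frac{\eta}{L^2}\le\frac{\eta\|u\|^2}{\|v\|^2}\le\mu_n\le\frac{\|u\|}{\|v\|}\le\frac1\eta. \tag{13}$$

Since $x_1\ne x_0$ and the second line of (12) repeats an earlier value, every $\mu_n$ is defined and lies in $[\eta/L^2,1/\eta]$. We obtain [2, Theorem 10], for every $m$.

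**Theorem 4.** *Under the standing assumptions, if $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then every sequence $(x_n)$ produced by Algorithm 2 converges strongly to $x^*$.*

*Proof.* We have $\eta\lambda_n/L^2\le\gamma_n\le\lambda_n/\eta$, so $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Apply Theorem 3 to $(x_n)_{n\ge1}$. □

**Remark 5.** Once $x^*$ is given, the proof of Theorem 3 uses the Lipschitz condition only through the bound $\|Fx\|\le a+L\|x-x^*\|$. The same proof therefore applies to any strongly monotone $F$, continuous or not, provided that $\mathrm{VI}(C,F)$ has a solution $x^*$ and this bound holds on $H$ for some constants $a,L\ge0$. For such operators, $I-\gamma F$ need not be a contraction for any $\gamma>0$.
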